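# Max-Min Instance Selection for Active LLM-based Knowledge Distillation: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Active knowledge distillation (KD) from a large language model (LLM) queries the teacher on only a few instances. Du et al. (2025) choose them through a max-min game, and their main theorem states a formula for its value and optimal policy. However, that theorem cannot be proved as stated. 1) It fails on three instances, whatever cutoff is used in the formula. 2) It also fails on large instance sets with the gains and type ratios of their experiments. In this paper, we give a short proof of a corrected theorem that solves the same game with no additional assumption. Specifically, we put one price on effective predictions, which reduces the lower bound to a minimum of three numbers per instance. Then, we raise this price step by step to build a matching adversary. We also give conditions under which the published formula remains valid.

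## Introduction

LLMs are useful teachers for lightweight session-based recommenders, but every query is expensive. An answer may be *effective*, merely *similar* to the student's prediction, or *incorrect*, and its type is unknown before the query. The ALKDRec method (Du et al. 2025) therefore fixes the number of instances of each type and seeks the sampling policy with the best worst-case gain. Its main result, Theorem 3 of that paper, claims an explicit solution.

Simplifying the proof of this result meets two obstacles. Firstly, *the statement is false*, even after its apparent misprints are repaired, because the adversary used for the upper bound need not be feasible. We therefore do not prove the published statement. We refute it and prove a replacement. Secondly, *the published argument fixes the positions of the types in advance*, and then checks the two bounds by separate calculations. The correct positions depend on all three gains of each instance.

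To remove both obstacles, we replace the constraints on the counts by a price. Each instance can then be treated separately. The lower bound is a single inequality, and the upper bound comes from its equality case.

**Contribution.** We determine the value and an optimal policy for all gains and counts that the model allows. The proof needs no ranking of instances by gain, no best-response calculation, and no minimax or duality theorem. Its only outside ingredient is Birkhoff's theorem, which turns a fractional assignment into a random integral one. For the proportional gains used in practice, we give a separate proof of a few lines and determine when the published formula is right.

## Related Work

**Robust active distillation.** Baykal et al. (2023) introduced the game with two types, correct and incorrect. When its value is nonnegative, they solve it by giving matching strategies for both players. Du et al. (2025) add the similar type and substitute a spliced sequence of gains into the two-type formula. These are the closest works, and we keep their plan of matching a lower and an upper bound. We know of no earlier correction of the three-type formula.

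**Max-min allocation.** Hellerstein and Lidbetter (2021), building on Fujishige (1980), solve games between a player who picks a coordinate and a player who picks a point of a polymatroid base. Our Theorem 5 on proportional gains is a variant of their result, and its level-set decomposition also appears in their characterization of optimal strategies. For general gains we use two classical ideas, Lagrangian relaxation and the ratio ordering for the fractional knapsack problem (Dantzig 1957). Our part is their application to this game.

## The Proposed Method

**Problem Definition.** There are $N$ instances. Instance $s$ yields $a_s$ if effective, $b_s$ if similar, and $-\ell_s$ if incorrect. Du et al. write $g_s^{\rm ef},g_s^{\rm si},g_s^{\rm in}$ for $a_s,b_s,\ell_s$. We assume only
$$a_s>b_s>-\ell_s .$$
The numbers of effective, similar and incorrect instances are nonnegative integers $e,r,m$ with sum $N$.

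A *combination* $c$ gives each instance a probability vector $(c_s^{\rm ef},c_s^{\rm si},c_s^{\rm in})$, which we call its row. Let $\Delta$ be the set of $0/1$ combinations whose three totals are $e,r,m$. For a probability distribution $p$ on the instances, put
$$u_s(c)=a_sc_s^{\rm ef}+b_sc_s^{\rm si}-\ell_sc_s^{\rm in},\qquad z(p,c)=\sum_s p_su_s(c).$$
The task is to find
$$V=\max_p\min_{c\in\Delta}z(p,c)$$
and a policy $p$ attaining it.

Let $\bar\Delta$ be the set of all combinations with totals $e,r,m$. Every $c\in\bar\Delta$ is a convex combination of members of $\Delta$. To see this, split each type with count $k>0$ into $k$ equal columns. This gives a doubly stochastic $N\times N$ matrix, and every such matrix is a convex combination of permutation matrices (Birkhoff 1946). Merging the columns again proves the assertion. Hence $\min_{c\in\Delta}z(p,c)=\min_{c\in\bar\Delta}z(p,c)$.

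**Overview.** We first refute the published formula. We then define the corrected policy, prove the two bounds (Theorems 1 and 2), and combine them (Theorem 3).

### Refute the published formula

Suppose $a_1>\dots>a_N$. Let $n=r+m$, and set $d_s=b_s$ for $s\le n$ and $d_s=a_s$ for $s>n$. For a cutoff $k$, define
$$H_k=\sum_{s\le k}\frac1{d_s+\ell_s},\qquad G_k=\sum_{s\le k}\frac{d_s}{d_s+\ell_s},\qquad \Gamma(k)=\frac{G_k-m}{H_k}.$$
Let $p^k_s=1/(H_k(d_s+\ell_s))$ for $s\le k$, and $p^k_s=0$ otherwise. Theorem 3 of Du et al. asserts, at a cutoff $k=k^*$, that
$$\min_{c\in\Delta}z(p^k,c)=\Gamma(k)=V. \tag{1}$$

The printed version has two apparent misprints. Its sums over the block $s>n$ restart at $s=1$, and its rule for $k^*$ maximizes $(a_k-m)/H_k$ instead of $\Gamma(k)$. We use the sums above and let $k^*$ be the smallest maximizer of $\Gamma$.

**Proposition 1.** *Let $N=3$, $e=r=m=1$, $a_s=1/s$ and $b_s=\ell_s=a_s/2$. For every $k$, we have $\Gamma(k)<V$ and $p^k$ is not optimal.*

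*Proof.* The policy $p=(1,2,3)/6$ has $p_sa_s=1/6$ for all $s$. It earns $(1+\frac12-\frac12)/6=1/6$ against every $c\in\Delta$, so $V\ge1/6$. On the other hand, $(H_k)=(1,3,5)$ and $(G_k)=(\frac12,1,\frac53)$, so $(\Gamma(k))=(-\frac12,0,\frac2{15})$. Against the combination (incorrect, similar, effective), each $p^k$ earns exactly $\Gamma(k)<1/6$. ∎

Keeping the misprints does not help. The printed rule selects $k^*=1$, and the printed sums change only $k=3$, where they give $p^3$ total mass $5/7$.

The published proof breaks at its adversary. This adversary puts no effective mass on the first $n$ instances, so feasibility forces the other $e$ instances to be fully effective. An instance with $n<s\le k^*$ then yields $a_s$, while the proof needs it to yield $\Gamma(k^*)$.

### Maximize the minimal gain with one price

Define the *slope* of instance $s$ and the set of *prices* by
$$\sigma_s=\frac{a_s-b_s}{b_s+\ell_s}>0,\qquad A=\{0,\sigma_1,\dots,\sigma_N\}.$$
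Given a price $\alpha$ and a weight $w_s\ge0$, the priced gains of the three types and their minimum are
$$L_s^{\rm ef}=w_sa_s-\alpha,\qquad L_s^{\rm si}=w_sb_s,\qquad L_s^{\rm in}=1-w_s\ell_s,\qquad \phi_s=\min_t L_s^t .$$

**Definition 1 (Policy $p^*$).** For a price $\alpha\in A$ and a level $v\in\mathbb R$, choose $w_s$ from the following table. Cases overlap only when $\sigma_s=\alpha$, and then their weights agree.

| Case | Condition | $w_s$ | $L_s^{\rm ef}-L_s^{\rm si}$ | $L_s^{\rm in}-L_s^{\rm si}$ | Active types |
|---|---|---|---|---|---|
| 1 | $a_s\le v$ | $0$ | $-\alpha$ | $1$ | ef |
| 2 | $v<a_s,\ \sigma_s\le\alpha$ | $\frac{1+\alpha}{a_s+\ell_s}$ | $\frac{\sigma_s-\alpha}{1+\sigma_s}$ | $\frac{\sigma_s-\alpha}{1+\sigma_s}$ | ef, in |
| 3 | $b_s\le v<a_s,\ \sigma_s\ge\alpha$ | $\frac{\alpha}{a_s-b_s}$ | $0$ | $1-\frac{\alpha}{\sigma_s}$ | ef, si |
| 4 | $v<b_s,\ \sigma_s\ge\alpha$ | $\frac1{b_s+\ell_s}$ | $\sigma_s-\alpha$ | $0$ | si, in |

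Put
$$H=\sum_sw_s,\qquad F=\alpha e-m+\sum_s\phi_s .$$
If $H>0$, the policy $w/H$ is a *candidate* with *score* $F/H$. The point mass at each $s$ is also a candidate, with score $-\ell_s$. Let $\gamma$ be the largest score and $p^*$ a candidate with that score.

The level matters only through comparisons with the $2N$ numbers $a_s,b_s$. So at most $(N+1)(2N+1)+N$ explicit scores have to be compared.

The two difference columns show that the active types attain $\phi_s$. Since an average is at least a minimum, every combination satisfies
$$w_su_s(c)-\alpha c_s^{\rm ef}+c_s^{\rm in}=\sum_t c_s^tL_s^t\ \ge\ \phi_s, \tag{2}$$
with equality if row $s$ uses only active types. Both bounds follow from (2).

**Theorem 1 (Lower bound).** *For every $c\in\Delta$, we have $z(p^*,c)\ge\gamma$.*

*Proof.* Every candidate earns at least its score. For a point mass this is clear. For $w/H$, summing (2) over $s$ gives $H\,z(w/H,c)\ge F$. ∎

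For the upper bound, we fix the level $v=\gamma$ and let the adversary use active types.

**Definition 2 (Combinations $c^j$).** The *standard row* of an instance in Case 1 is fully effective. In Cases 2–4, it is the mixture of the two active types with mean gain $\gamma$. This mixture exists by the case condition and $\gamma\ge-\ell_s$. It depends on the case but not otherwise on the price.

List the distinct prices as $0=\alpha_0<\dots<\alpha_J$. Let $c^j$ give each instance the standard row of its first applicable case at price $\alpha_j$. Let $c^{-1}$ be $c^0$ with all effective mass changed to similar.

These combinations need not have the right totals, but interpolating between two consecutive ones will correct the effective total.

**Theorem 2 (Upper bound).** *Some $\hat c\in\bar\Delta$ has $u_s(\hat c)\le\gamma$ for all $s$.*

*Proof.* Write $X(c)=\sum_sc_s^{\rm ef}$ and $Y(c)=\sum_sc_s^{\rm in}$. Call a combination *tight at* $\alpha\in A$ if, with the weights for $(\alpha,\gamma)$,
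$$u_s(c)\le\gamma\quad\text{and}\quad \phi_s=\gamma w_s-\alpha c_s^{\rm ef}+c_s^{\rm in}\qquad\text{for all }s .$$
We have $F\le\gamma H$. For $H>0$ this follows from the definition of $\gamma$, and for $H=0$ we have $F=\alpha(e-N)-m\le0$. Summing over $s$, a combination tight at $\alpha$ therefore satisfies
$$\alpha\,(e-X)+Y-m=F-\gamma H\le0. \tag{3}$$

*Both $c^{j-1}$ and $c^j$ are tight at $\alpha_j$, for $0\le j\le J$.* A standard row has $u_s\le\gamma$ and $w_su_s=\gamma w_s$. By equality in (2), it meets the tightness conditions at every price where its case applies. This covers $c^j$. It also covers $c^{j-1}$ for $j\ge1$: the cases chosen at $\alpha_{j-1}$ still apply at $\alpha_j$, because $\sigma_s>\alpha_{j-1}$ implies $\sigma_s\ge\alpha_j$. Finally, changing effective mass to similar preserves tightness at price $0$, which covers $c^{-1}$.

*The effective total crosses $e$.* We have $X(c^{-1})=0$. The combination $c^J$ uses only Cases 1 and 2, so it has no similar mass, and $Y-m=N-X-m\ge e-X$. Then (3) gives $(1+\alpha_J)(e-X)\le0$, that is, $X(c^J)\ge e$.

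Hence, for some $j$, a convex combination of $c^{j-1}$ and $c^j$ has $X=e$. It is tight at $\alpha_j$ because the conditions are linear, so (3) gives $Y\le m$. Its similar mass is $r+(m-Y)$. Change $m-Y$ of this mass to incorrect. No $u_s$ increases, and the totals become $e,r,m$. ∎

The two bounds now give the corrected main theorem.

**Theorem 3.** *For all gains $a_s>b_s>-\ell_s$ and all counts $e,r,m$, we have $V=\gamma$, and $p^*$ is optimal.*

*Proof.* By Theorems 1 and 2,
$$\gamma\le\min_{c\in\Delta}z(p^*,c)\le V=\max_p\min_{c\in\bar\Delta}z(p,c)\le\max_pz(p,\hat c)\le\gamma. \qquad ∎$$

## Analysis

The proof of the main theorem is complete. We now compare it with the published formula through three questions. **RQ1**: Which part of claim (1) survives for general gains? **RQ2**: What happens for proportional gains? **RQ3**: Does (1) hold in the configuration used by ALKDRec?

### General Gains (RQ1)

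Put $\tau_s=(a_s-b_s)/(a_s+\ell_s)$.

**Theorem 4.** *(a) For $k\le n$, claim (1) holds if and only if*
$$-\ell_s\le\Gamma(k)\le b_s\ \ (s\le k),\qquad b_s\le\Gamma(k)\ \ (s>k),\qquad \sum_{s>k}\min\Big\{1,\frac{\Gamma(k)-b_s}{a_s-b_s}\Big\}\ge e .$$
*(b) If $r\ge1$, $k^*>n$, and $\min_{s\le n}\sigma_s\ne\max_{n<s\le k^*}\tau_s$, then (1) fails at $k^*$.*

*Proof.* For $c\in\bar\Delta$, substituting $p^k$ and using $\sum_sc_s^{\rm in}=m$ gives
$$H_k\big(z(p^k,c)-\Gamma(k)\big)=\sum_{s\le\min(k,n)}\sigma_sc_s^{\rm ef}-\sum_{n<s\le k}\tau_sc_s^{\rm si}+\sum_{s>k}c_s^{\rm in}. \tag{4}$$

(a) The middle sum is empty, so $p^k$ guarantees $\Gamma(k)$. By Theorems 2 and 3, claim (1) then holds exactly when some $c\in\bar\Delta$ has $u_s(c)\le\Gamma(k)$ for all $s$.

Such a $c$ makes (4) vanish. Its first $k$ rows therefore mix only similar and incorrect, each with mean exactly $\Gamma(k)$. Its other rows mix only effective and similar, with mean at most $\Gamma(k)$. This gives the three conditions.

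Conversely, suppose they hold. Set $c_s^{\rm in}=(b_s-\Gamma(k))/(b_s+\ell_s)$ for $s\le k$. These numbers lie in $[0,1]$ and sum to $G_k-\Gamma(k)H_k=m$. Spread effective mass $e$ over $s>k$ within the caps in the third condition, and make all remaining mass similar. This is the required $c$.

(b) Let $k=k^*$. Suppose $\sigma_s<\tau_t$ for some $s\le n<t\le k$. Take a member of $\Delta$ in which $s$ is similar and the last $e$ instances are effective, and swap the types of $s$ and $t$. Then (4) equals $\sigma_s-\tau_t<0$, so (1) fails.

Otherwise $\eta=\min_{s\le n}\sigma_s-\max_{n<s\le k}\tau_s>0$. If $c\in\Delta$ has $i$ effective instances among the first $n$, it has $i$ non-effective ones among the rest, so (4) is at least $i\eta$. Thus $z(p^k,c)\ge\Gamma(k)$, with equality only if instance $k$ is effective. Now $\Gamma(k)$ is an average, with positive weights, of $a_k$ and $\Gamma(k-1)<\Gamma(k)$. Hence $a_k>\Gamma(k)$. Since $\Delta$ is finite, mixing a small point mass at $k$ into $p^k$ shows $V>\Gamma(k)$. ∎

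In the cases excluded from (b), the value is still given by Theorem 3.

### Proportional Gains (RQ2)

Let $a_1>\dots>a_N>0$, $b_s=\beta a_s$ and $\ell_s=\lambda a_s$, with $0\le\beta<1$ and $\lambda>0$. Let $\omega_1\le\dots\le\omega_N$ consist of $m$ copies of $-\lambda$, $r$ copies of $\beta$, and $e$ copies of $1$. Put
$$W_k=\sum_{s\le k}\omega_s,\qquad S_k=\sum_{s\le k}\frac1{a_s},\qquad R_k=\frac{W_k}{S_k},\qquad R=\max_kR_k .$$

**Theorem 5.** *If $R>0$, then $V=R$. For any $k$ with $R_k=R$, the policy with $p_s=1/(a_sS_k)$ for $s\le k$ and $p_s=0$ otherwise is optimal.*

*Proof.* Given $p$, sort the numbers $p_sa_s$ as $q_1\ge\dots\ge q_N$, and put $q_{N+1}=0$. By the rearrangement inequality, a sum of pairwise products is smallest when the two sequences are oppositely ordered. Using this in the first step and in the last inequality,
$$\min_{c\in\Delta}z(p,c)=\sum_k\omega_kq_k=\sum_k(q_k-q_{k+1})W_k\le R\sum_k(q_k-q_{k+1})S_k=R\sum_k\frac{q_k}{a_k}\le R\sum_sp_s=R .$$
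The stated policy has $q_1=\dots=q_k=1/S_k$ and all other $q_i=0$, so it guarantees $R_k$. ∎

**Corollary 1.** *Let $R>0$ and $n\ge1$. If $R_k=R$ for some $k\le n$, then (1) holds at $k^*$. Otherwise $\Gamma(k)<V$ for every $k$.*

*Proof.* For $k<m$, both $\Gamma(k)$ and $R_k$ are negative. For $m\le k\le n$, we have $\Gamma(k)=R_k$, and $p^k$ has the form in Theorem 5. For $k>n$, with $\kappa=(\beta+\lambda)/(1+\lambda)\in(0,1)$,
$$\Gamma(k)=\frac{(1-\kappa)W_n+\kappa W_k}{(1-\kappa)S_n+\kappa S_k}.$$
This is an average of $R_n$ and $R_k$ with positive weights. It is at most $R$, and less than $R$ if $R_n<R$. Both assertions follow. ∎

### The ALKDRec Configuration (RQ3)

Du et al. use $a_s=s^{-10}$, $\beta=\lambda=1/2$ and $e:r:m=1:5:4$. Let $N\ge1000$ be a multiple of $10$. Then $W_k=(k-0.8N)/2$ for $m\le k\le n$, and $W_k=k-0.85N$ for $k>n$. Also $k^{11}/11\le S_k\le(k+1)^{11}/11$.

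For $k\le n$, this gives
$$R_k\le\max_{x>0}\frac{11(x-0.8N)}{2x^{11}}=\frac{(0.88N)^{-10}}2<1.8\,N^{-10}.$$
For an integer $k\in[0.934N,\,0.935N]$, it gives
$$R_k\ge\frac{11\cdot0.084N}{(0.936N)^{11}}>1.9\,N^{-10}.$$
By Corollary 1, claim (1) fails for every cutoff. This concerns the optimality guarantee only and does not affect the recommendation accuracy that Du et al. measured.

## Conclusion

The published solution of the three-type selection game is false in general. We replaced it with an explicit solution for all admissible gains and counts, proved from one priced inequality and its equality case. For proportional gains with positive value, the optimal policy samples a prefix of the instances with probability inversely proportional to their gains. A natural next question is the batch version of the game, in which inclusion probabilities are capped at one.
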